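# Convolutional Filtering on Sampled Manifolds with Optimal Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph filters built on $n$ random points of a $d$-dimensional manifold are the standard substitute for manifold filters. The usual error analysis requires the sample to be regular in every neighborhood at the scale of the kernel. For a Gaussian kernel with parameter $\epsilon$, such an analysis cannot certify a failure probability below $\exp(-Cn\epsilon^{d/2})$. We prove a non-asymptotic bound that holds at every confidence level, together with a matching lower bound on the failure probability. An error of small fixed size has probability $\exp(-\Theta(ns_d(\epsilon)))$, where $s_d(\epsilon)$ equals $\sqrt{\epsilon\log(1/\epsilon)}$ for $d\le3$, $\epsilon^{3/4}\log(1/\epsilon)$ for $d=4$, $\epsilon\log^3(1/\epsilon)$ for $d=5$, and $\epsilon$ for $d\ge6$. Up to dimension three this order is attained by an empty shell in the sample. In higher dimensions it is attained by a branching tree of surplus points.

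## 1. Introduction

Signals on point clouds are often processed with graph convolutions, which are meant to reproduce convolutions on an underlying manifold. A guarantee for this procedure specifies an accuracy and the probability with which that accuracy is reached. Wang, Ruiz and Ribeiro [1, Theorem 3] gave such a guarantee for Gaussian graphs. For $\epsilon\ge n^{-1/(d+4)}$ and Lipschitz frequency difference threshold (FDT) filters, they bound the error by $O(\sqrt\epsilon+\sqrt{\log n/n})$ with probability $1-2n^{-2}$.

Later work has improved the accuracy. The probability meets an obstacle. A given ball of radius $\sqrt\epsilon$ is empty with probability $\exp(-\Theta(n\epsilon^{d/2}))$, so a proof that discards all locally irregular samples cannot go below this level. Yet one empty ball barely changes the output of a filter. To find the true failure probability, one must determine how much irregularity a filter tolerates.

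**Contributions.** We solve this problem for the graph of [1], in every dimension.

- With probability $1-e^{-t}$, for every $t\ge1$, the filtering error is at most a constant times
$$\epsilon+\frac1{n\epsilon^{d/2}}+\sqrt{\frac{t}{n\,s_d(\epsilon)}}.$$
This covers all bounded Lipschitz filters on smooth signals, and low-pass filters on bounded signals (Theorems 1 and 2). No eigengap or FDT condition is needed.
- The factor $s_d(\epsilon)$ is optimal on every manifold, logarithms included (Theorem 3).
- The bound extends to dependent and non-uniform samples, with a sharp threshold on their relative entropy (Corollary 2).

At the bandwidth $\epsilon=n^{-1/(d+4)}$ of [1], for example, the error $n^{-1/(2d+8)}$ becomes $n^{-1/(d+4)}$, while the failure probability $2n^{-2}$ becomes at most $\exp(-n^{(d+1)/(d+4)})$.

**Related Works.** The result of [1] was extended to sparser graphs and neural networks in [2]. Under bandlimiting assumptions, [3] obtains the rate $n^{-2/(d+6)}$ up to logarithms, and [4] obtains $(\log n/n)^{1/(d+4)}$ with failure probability $O(n^{-9})$. Cheng and Wu [5] prove the rate $n^{-2/(d+6)}$, up to logarithms and in the uniform norm, for the heat semigroup on bounded signals.

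Eigenpairs are studied in [6–9]. The closest result is that of García Trillos, Li and Venkatraman [8], for compactly supported kernels and general densities. In our parametrization it gives accuracy $\epsilon\log(1/\epsilon)$ with failure probability $Cn\epsilon^{-d/2}\exp(-cn\epsilon^{d/2+2})$. The same exponent appears in [9]. In that regime we obtain accuracy $\epsilon$ for filters with failure probability $\exp(-n\epsilon^2s_d(\epsilon))$, which is at most $\exp(-n\epsilon^3)$ in every dimension. Armstrong and Venkatraman [10] treat sparse Euclidean Poisson clouds by homogenization. To our knowledge, no earlier work identifies the exponential order of the failure probability.

We borrow the comparison with the heat kernel from [5, 7, 11], the use of correctors and weak norms from homogenization [8, 10], and Lipschitz truncation from [12]. Empty interfaces are the classical source of surface-order large deviations in percolation [13]. Our trees are inspired by branched transport [14], which is coupled to a negative Sobolev norm in [15].

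## 2. Preliminary definitions

### 2.1 Filters on graphs

Let $\mathbf G_n$ be a weighted undirected graph on $n$ nodes with Laplacian $\mathbf L$. Graph signals carry the norm $\|\mathbf x\|_{\mathbf G_n}^2=\frac1n\sum_i[\mathbf x]_i^2$. A frequency response $\hat h:[0,\infty)\to\mathbb R$ defines the filter $\mathbf h(\mathbf L)$, which multiplies an eigenvector with eigenvalue $\lambda$ by $\hat h(\lambda)$.

### 2.2 Filters on manifolds

Let $\mathcal M\subset\mathbb R^{\mathsf N}$ be a smooth, compact, connected $d$-dimensional submanifold without boundary. We take its volume measure $\mu$ to have mass one. For another volume, the weights below are multiplied by that volume.

The Laplace–Beltrami (LB) operator $\mathcal L\ge0$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and orthonormal eigenfunctions $\phi_i$. The manifold filter with response $\hat h$ is
$$\mathbf h(\mathcal L)f=\sum_i\hat h(\lambda_i)\langle f,\phi_i\rangle_{L^2}\,\phi_i .$$
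In [1], $\hat h$ is the Laplace transform of an impulse response. The impulse response $e^{-\tau}$ gives the resolvent $(I+\mathcal L)^{-1}$.

## 3. Convergence of filtering at every confidence level

### 3.1 The graph of a sampled manifold

Draw $x_1,\dots,x_n$ independently from $\mu$. Let $\mu_n$ be their empirical measure and let $\mathbf P_nf=(f(x_i))_i$. As in [1], the edge weights are $W(x_i,x_j)/n$, where
$$W(x,y)=\frac1{\epsilon(4\pi\epsilon)^{d/2}}\exp\Big(-\frac{\|x-y\|^2}{4\epsilon}\Big).\tag{1}$$
The resulting graph Laplacian is $\mathbf L_n^\epsilon$. Throughout, we fix an arbitrary $\sigma>0$ and assume
$$0<\epsilon\le 1/e,\qquad n\epsilon^{d/2}\ge\epsilon^{-\sigma}.\tag{2}$$

**Definition 1** (Confidence scale). Set
$$s_d(\epsilon)=\begin{cases}\epsilon^{1/2}\log^{1/2}(1/\epsilon),&d\le3,\\ \epsilon^{3/4}\log(1/\epsilon),&d=4,\\ \epsilon\log^3(1/\epsilon),&d=5,\\ \epsilon,&d\ge6,\end{cases}\tag{3}$$
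and
$$\eta(t)=\epsilon+\frac1{n\epsilon^{d/2}}+\sqrt{\frac t{n\,s_d(\epsilon)}}.\tag{4}$$

Condition (2) implies $ns_d(\epsilon)\ge\epsilon^{-\sigma}$.

### 3.2 Approximation of the LB resolvent

We begin with the resolvent, from which the other filters will be derived.

**Theorem 1.** *There is $C=C(\mathcal M,\sigma)$ such that, for every bounded Borel $f$ and every $t\ge1$, with probability at least $1-e^{-t}$,*
$$\big\|(I+\mathbf L_n^\epsilon)^{-1}\mathbf P_nf-\mathbf P_n(I+\mathcal L)^{-1}f\big\|_{\mathbf G_n}\le C\|f\|_\infty\,\eta(t).$$

*Proof.* See Appendix A.1. ∎

When $t$ is much larger than $n\epsilon^{d/2}$, this event must include samples with holes and dense clusters. The proof first solves the problem for a repaired measure, in which these defects are replaced by $\mu$. It then bounds the cost of putting them back.

### 3.3 Approximation of manifold filters

Write
$$\operatorname{err}(\mathbf h,f)=\|\mathbf h(\mathbf L_n^\epsilon)\mathbf P_nf-\mathbf P_n\mathbf h(\mathcal L)f\|_{\mathbf G_n}.$$

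**Definition 2** (Lipschitz filter of order $j$). We denote by $\|\hat h\|_{(j)}$ the sum of the supremum norm and the Lipschitz constant of $(1+\lambda)^j\hat h(\lambda)$ on $[0,\infty)$.

**Theorem 2.** *Let $k=\lfloor d/2\rfloor+3$ and $j\in\{0,\dots,k\}$. Let $f=(I+\mathcal L)^{-j}f_0$ with $f_0$ bounded and Borel. For every $t\ge1$, with probability at least $1-e^{-t}$,*
$$\operatorname{err}(\mathbf h,f)\le C(\mathcal M,\sigma)\,\|\hat h-h_\infty\|_{(k-j)}\,\|f_0\|_\infty\,\eta(t)$$
*simultaneously for all responses $\hat h$ and constants $h_\infty$ for which the right side is finite.*

*Proof.* See Appendix A.2. ∎

The case $j=k$ covers every bounded Lipschitz filter on every signal in $C^{2k}(\mathcal M)$. The case $j=0$ covers all bounded signals, for heat filters and for Lipschitz responses that are eventually constant.

The FDT condition of [1] serves to keep $\hat h$ within $\gamma$ of $\hat h(\lambda_*)$ above some frequency $\lambda_*$. In that situation Theorem 2 applies to $\hat h(\min\{\lambda,\lambda_*\})$. By Bernstein's inequality, the remaining filter $\mathbf h'$ adds at most $C\gamma\|f\|_\infty+C\|\mathbf h'(\mathcal L)f\|_\infty\sqrt{t/n}$.

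## 4. Optimality of the confidence

We say that $\hat h$ *separates* $\lambda$ if $\inf_{|\lambda'-\lambda|\ge r}|\hat h(\lambda')-\hat h(\lambda)|>0$ for all $r>0$. Every strictly monotone response has this property.

**Theorem 3.** *Let $\phi$ be an LB eigenfunction with eigenvalue $\lambda>0$, and let $\hat h$ separate $\lambda$. There are $\delta_0,\epsilon_0,C>0$, independent of $n$ and $\epsilon$, such that for $\epsilon\le\epsilon_0$,*
$$\mathbb P\big(\operatorname{err}(\mathbf h,\phi)\ge\delta_0\big)\ge\exp(-Cn\,s_d(\epsilon)).$$

*Proof.* See Appendix A.3. ∎

Hence $s_d$ cannot be replaced in (4) by a quantity of larger order. Taking $t=c\delta^2ns_d(\epsilon)$ in Theorem 2 gives the two-sided statement.

**Corollary 1.** *In Theorem 3, let $\hat h$ also be bounded and Lipschitz. For each $0<\delta\le\delta_0$ and all sufficiently small $\epsilon$,*
$$e^{-Cns_d(\epsilon)}\le\mathbb P\big(\operatorname{err}(\mathbf h,\phi)\ge\delta\big)\le e^{-c\delta^2ns_d(\epsilon)}.$$

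The trees exploit the fact that multiplying the local density by $M$ multiplies the conductivity by $M^2$, at an entropy cost of only $M\log M$ per unit volume. For $d\ge4$, short-circuiting two regions in this way is cheaper than cutting one region off.

A bound at all confidence levels also transfers to other sampling laws.

**Corollary 2.** *Let $(x_1,\dots,x_n)$ have any joint law $\mathbb Q$, with relative entropy $\mathsf D$ with respect to $\mu^{\otimes n}$. For $\mathbf h,f$ as in Theorem 2,*
$$\mathbb E_{\mathbb Q}\operatorname{err}(\mathbf h,f)\le C_{\mathbf h,f}\,\eta(1+\mathsf D).$$
*Thus filtering is consistent as $\epsilon\to0$ if $\mathsf D=o(ns_d(\epsilon))$. It can be inconsistent if $\mathsf D=O(ns_d(\epsilon))$.*

*Proof.* By Theorem 2, for a suitable $C$ the variable $V=ns_d(\epsilon)(\operatorname{err}/C-\eta(0))_+^2$ satisfies $\mathbb Ee^{V/2}\le3$. The entropy inequality $\mathbb E_{\mathbb Q}V/2\le\mathsf D+\log\mathbb Ee^{V/2}$ gives the bound. For the last claim, condition $\mu^{\otimes n}$ on the event in Theorem 3. ∎

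## 5. Conclusions

We bounded the error of graph filtering on a sampled manifold at every confidence level, and determined the exponential order of the probability of a small fixed error in every dimension. The power of $\epsilon$ in this order stops deteriorating at dimension five. The results concern bounded signals and closed manifolds. The lower bound establishes the optimality of $s_d(\epsilon)$; it does not determine the sharp dependence on $\delta$ in Corollary 1.

## A. Appendix

Write $\ell=\sqrt\epsilon$, $\kappa=n\ell^d$, $s=s_d(\epsilon)$, $\eta=\eta(t)$ and $A=I+\mathcal L$. Let $\rho$ be the geodesic distance. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, never depend on $n,\epsilon,t$.

Put $[g]=g(x)-g(y)$. For a finite signed measure $\omega$, define
$$L_\omega g(x)=\int W[g]\,d\omega(y),\qquad \mathcal E_\omega(g,\varphi)=\tfrac12\iint W[g][\varphi]\,d\omega\,d\omega=\int\varphi L_\omega g\,d\omega,$$
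and $Q_\omega(g,\varphi)=\mathcal E_\omega(g,\varphi)+\int g\varphi\,d\omega$. We abbreviate $Q_\omega(g)=Q_\omega(g,g)$, and likewise for other forms. On the sample, $L_{\mu_n}=\mathbf L_n^\epsilon$.

### A.1 Proof of Theorem 1

Assume $\|f\|_\infty\le1$. Both resolvents contract the supremum norm, so we may assume that $\epsilon$ is small. Fix $p>\max\{d,4,6/\sigma\}$ and set $b=t/n+\epsilon^3$. Then
$$\kappa^{-p/2}\le b,\qquad b\ell^{-1/2}\lesssim\frac b{\ell\sqrt{\log(1/\ell)}}\lesssim\frac bs\le\eta^2.\tag{5}$$
Since $\|x-y\|\asymp\rho(x,y)$, for fixed $i,j$ we have
$$\ell^{i+j}|\nabla_x^i\nabla_y^jW|\lesssim\ell^{-d-2}e^{-c\rho(x,y)^2/\epsilon}.\tag{6}$$

#### Step 1: comparison with the heat semigroup

We use the following standard facts on closed manifolds [16–18].

- For $\tau\le1$, the heat kernel satisfies $\mathsf H_\tau\lesssim\tau^{-d/2}e^{-c\rho^2/\tau}$. Near the diagonal, for every $m$,
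$$\mathsf H_\tau=(4\pi\tau)^{-d/2}e^{-\rho^2/4\tau}\big(1+O(\tau+\rho^2)\big)+O(\tau^m).$$
- For $\tau>0$, integers $j\ge0$ and $1<r\le\infty$, we have $\|A^{j/2}e^{-\tau A}\|_{L^r\to L^r}\lesssim\tau^{-j/2}$.
- For $j\in\mathbb Z$ and $1<r<\infty$, we have $\|g\|_{W^{j,r}}\asymp\|A^{j/2}g\|_{L^r}$.

On bounded Borel functions define
$$S=e^{-\epsilon A},\qquad T=\epsilon(I-S)^{-1},\qquad E=I+L_\mu-T^{-1}.$$
Let $u=TSf$, so that $Tf=\epsilon f+u$.

**Lemma 1.** *We have $\|T-A^{-1}\|_{L^r\to L^r}\lesssim\epsilon$ for $1<r\le\infty$. Moreover,*
$$Eg(x)=c_\epsilon g(x)+\int E(x,y)[g]\,d\mu(y),\qquad |c_\epsilon|\le\epsilon,\quad |E(x,y)|\lesssim\ell^{-d}e^{-c\rho^2/\epsilon},\tag{7}$$
*with a symmetric kernel. Finally,*
$$\|u-A^{-1}f\|_\infty\lesssim\epsilon,\qquad \|u\|_{C^j}\lesssim\ell^{1-j}\ \ (j\ge1),\qquad\|Eu\|_\infty\lesssim\ell,\qquad\|L_\mu u\|_\infty\lesssim1.$$

*Proof.* Compare $T=\epsilon\sum_{i\ge0}e^{-i\epsilon A}$ with $A^{-1}=\int_0^\infty e^{-\tau A}d\tau$. For $i\ge1$, the trapezoid rule on $[i\epsilon,(i+1)\epsilon]$ has error $O(\epsilon^3(i\epsilon)^{-2})$. The first interval and the endpoint terms contribute $O(\epsilon)$. This proves the bounds on $T-A^{-1}$ and $u-A^{-1}f$.

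The identity in (7) holds with $c_\epsilon=1-(1-e^{-\epsilon})/\epsilon$ and $E(x,y)=W-e^{-\epsilon}\mathsf H_\epsilon/\epsilon$. Since $\|x-y\|^2=\rho^2+O(\rho^4)$, the heat kernel expansion gives the kernel bound up to an additive $O(\epsilon^m)$ for every $m$. We also have $|E(x,y)|\lesssim\ell^{-d-2}e^{-c\rho^2/\epsilon}$. Taking the geometric mean of this bound and the additive term removes that term.

For $j\ge1$, Sobolev embedding gives
$$\|u\|_{C^j}\lesssim\|u\|_{W^{j+1,p}}\lesssim\|A^{(j-1)/2}Sf\|_{L^p}+\epsilon\|A^{(j+1)/2}Sf\|_{L^p}\lesssim\ell^{1-j}.$$
The last two claims follow from (7) and $L_\mu u=Sf-u+Eu$. ∎

#### Step 2: cells and local norms

Let $Z$ be a maximal $\ell$-separated subset of $\mathcal M$, with Voronoi partition $(V_z)_{z\in Z}$. Then $\mu(V_z)\asymp\ell^d$. Let $U_z$ be the ball of radius $2\ell$ about $z$. Write $z\sim z'$ if $\rho(z,z')\le5\ell$, allowing $z=z'$.

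For sequences on $Z$, products are pointwise, and
$$\|X\|_r^r=\ell^d\sum_z|X_z|^r,\qquad\langle X,Y\rangle=\ell^d\sum_zX_zY_z,\qquad (KX)_z=\sum_{z'}e^{-\rho(z,z')/\ell}X_{z'}.$$
The operator $K$ is symmetric and uniformly bounded in each of these norms.

Any $z,z'$ are joined by a *chain* of $O(1+\rho(z,z')/\ell)$ successive neighbors. To obtain it, take the cells of points spaced $\ell$ apart on a minimizing geodesic and erase loops. Successive balls $U_\cdot$ of a chain share a ball of radius $\ell/2$. For $X\ge0$,
$$\sum_{z''\text{ in the chain}}X_{z''}\lesssim e^{\rho(z,z')/\ell}(KX)_z.\tag{8}$$
We use (8) to bound increments between distant cells. Its exponential factor is always absorbed by the Gaussian in (6) or (7).

Set $|g|_z=\max_{0\le j\le d}\ell^j\sup_{U_z}|\nabla^jg|$. Let $\mathcal H$ be the dual of the Sobolev space $H^d$ of the Euclidean ball of radius $2$. Normal coordinates at $z$, scaled by $1/\ell$, identify measures on $V_z$ with elements of $\mathcal H$. Point masses have uniformly bounded norm.

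By Lemma 1, the deterministic functions
$$(q_1,q_2,q_3,q_4)=(1,\ f,\ \ell^{-1}Eu,\ L_\mu u)$$
are uniformly bounded. Define $y_z(\omega)=\ell^{-d}(q_i\omega|_{V_z})_{i\le4}\in\mathcal H^4$. With $a_z=|y_z(\omega)|$, duality gives
$$\Big|\int_{V_z}gq_i\,d\omega\Big|\lesssim\ell^da_z|g|_z.\tag{9}$$
For double integrals, we apply (9) in each variable.

**Lemma 2.** *For every finite signed measure $\omega$, with $a_z=|y_z(\omega)|$, we have on $U_z$*
$$|\epsilon L_\omega f|\lesssim(Ka)_z,\qquad|\nabla^jL_\omega u|\lesssim\ell^{-1-j}(Ka)_z\quad(j\ge0).\tag{10}$$
*For $1<r<\infty$ and integers $j\ge-1$,*
$$\|L_\omega u\|_{W^{j,r}}\lesssim\ell^{-1-j}\|a\|_r.\tag{11}$$

*Proof.* Estimate (10) follows from (6), Lemma 1, and (9) with $q_1,q_2$. It implies (11) for $j\ge0$.

For $j=-1$, let $g$ be smooth, with mean $g_z$ on $U_z$. Then
$$\int gL_\omega u\,d\mu=\sum_z\int_{V_z}\!\int W[u]\,(g(x)-g_z)\,d\mu(x)\,d\omega(y)-\sum_zg_z\int_{V_z}L_\mu u\,d\omega.$$
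Put $\gamma_z=\ell^{-d}\int_{U_z}(|g|+|\nabla g|)\,d\mu$. Poincaré's inequality along chains gives
$$\int e^{-c\rho(x,z)^2/\epsilon}|g(x)-g_z|\,d\mu(x)\lesssim\ell^{d+1}(K\gamma)_z.$$
Apply (9) with $q_1$ to the first sum and with $q_4$ to the second. With $r'$ the conjugate exponent, the total is at most $C\langle a,K\gamma\rangle\lesssim\|a\|_r\|g\|_{W^{1,r'}}$. ∎

#### Step 3: the probabilistic estimate

Call a cell *good* if $|y_z(\mu_n-\mu)|\le c_0$, and *bad* otherwise. Here $c_0\le1$ is fixed so small that good cells satisfy $\frac12\le\mu_n(V_z)/\mu(V_z)\le2$. Let $G$ and $B$ be the unions of the good and bad cells. From now on,
$$\nu=(\mu_n-\mu)|_G,\qquad\bar\mu=\mu+\nu,\qquad a_z=|y_z(\nu)|\le1,\qquad m_z=\ell^{-d}\mu_n(V_z).$$
The repaired measure $\bar\mu$ equals $\mu_n$ on $G$ and $\mu$ on $B$. Hence $\bar\mu(V_z)\asymp\ell^d$ for every $z$.

**Lemma 3.** *With probability at least $1-e^{-t}$,*
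$$\|a\|_r^r\lesssim\kappa^{-r/2}+t/n\qquad(r=2,4,p),\tag{12}$$
$$\ell^d\sum_{z\text{ bad}}(1+m_z)\log(e+m_z)\lesssim t/n,\tag{13}$$
$$\|L_\nu u\|_{H^{-2}}+\|\epsilon L_\nu f\|_{H^{-1}}\lesssim\eta.\tag{14}$$

*Proof.* Split the cells into two groups, each of volume at most $2/3$. By subadditivity it suffices to treat each group with failure probability $Ce^{-t}$, and then enlarge the constants.

Consider a region of volume $v\le2/3$. The sample restricted to it has a density with respect to the Poisson process of intensity $n\mu$. At a configuration of $i$ points this density is
$$\frac{\mathbb P(\mathrm{Poi}(n(1-v))=n-i)}{\mathbb P(\mathrm{Poi}(n)=n)}\le C.$$
We may therefore work with the Poisson process, for which the cells are independent.

Now $y_z=y_z(\mu_n-\mu)$ is $\kappa^{-1}$ times a centered sum of bounded vectors. Their number is Poisson with mean $\asymp\kappa$. Consequently,
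$$\mathbb P(|y_z|\ge\tau)\le Ce^{-c\kappa\tau^2}\quad(\tau\le1),\qquad \mathbb P(m_z\ge m)\le e^{-c\kappa m\log m}\quad(m\ge C),$$
$$\mathbb Ee^{\theta\cdot y_z}\le e^{C|\theta|^2/\kappa}\quad(|\theta|\le\kappa).$$
The last two bounds follow from the exponential formula for Poisson sums. For the first, use the Poisson tail for the number of points and condition on that number. Then apply the inequality of [19]: a sum of $N$ independent centered Hilbert space vectors of norm at most one has norm at least $\tau$ with probability at most $2e^{-\tau^2/2N}$. By (2), we also have $|Z|e^{-c\kappa}\lesssim1$.

Since $a_z^r\le a_z^2$, for small $c$ we get
$$\mathbb Ee^{c\kappa a_z^r}\le1+c\kappa\,\mathbb E\big[a_z^re^{c\kappa a_z^2}\big]\le1+C\kappa^{1-r/2}.$$
Multiplying over cells and using Markov's inequality proves (12).

Let $\Theta_z$ be the summand in (13), set to zero on good cells. It takes values in $\{0\}\cup[1,\infty)$, and $\mathbb P(\Theta_z\ge\tau)\le Ce^{-c\kappa\tau}$ for $\tau\ge1$. Thus $\mathbb Ee^{c\kappa\Theta_z/2}\le1+Ce^{-c\kappa/2}$, and (13) follows in the same way.

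For (14), we first note that for all $\theta$,
$$\mathbb Ee^{\theta\cdot y_z(\nu)}\le(1+Ce^{-c\kappa})e^{C|\theta|^2/\kappa}.$$
For $|\theta|\le\kappa$, add the probability that the cell is bad. For $|\theta|>\kappa$, use $|y_z(\nu)|\le1$. Hence $y(\nu)$, in the Hilbert space with norm $\|\cdot\|_2$, satisfies $\mathbb Ee^{\langle\theta,y(\nu)\rangle}\le Ce^{C\|\theta\|_2^2/n}$.

By Lemma 2, each of $A^{-1/2}L_\omega u$ and $\epsilon L_\omega f$ has the form $\Phi y(\omega)$, for a deterministic linear map $\Phi$ into $L^2$ of norm $O(1)$. Let $\Pi$ project onto the eigenvalues $\lambda_i\le1/\epsilon$, and set $\Phi_0=A^{-1/2}\Pi\Phi$. Weyl's law gives $\|\Phi_0\|_{\rm HS}^2\lesssim\ell^{2-d}+\log(1/\ell)$. Following [20], introduce an independent standard Gaussian vector $\mathsf g$ in the range of $\Pi$. For small $c$,
$$\mathbb Ee^{cn\|\Phi_0y(\nu)\|_{L^2}^2}=\mathbb Ee^{\sqrt{2cn}\langle\Phi_0^*\mathsf g,y(\nu)\rangle}\le C\,\mathbb Ee^{2cC\|\Phi_0^*\mathsf g\|_2^2}\le Ce^{\|\Phi_0\|_{\rm HS}^2}.$$
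The frequencies above $1/\epsilon$ contribute at most $C\epsilon\|a\|_2^2$ to the squared $H^{-1}$ norm. With the required probability, therefore,
$$\|\Phi y(\nu)\|_{H^{-1}}^2\lesssim\frac\epsilon\kappa+\frac{\log(1/\ell)+t}n\lesssim\eta^2.\qquad∎$$

The rest of the proof is deterministic on this event. We will use
$$\ell\|a\|_2+\|a\|_4^2\lesssim\eta,\qquad\|a\|_p^p+\mu(B)+\mu_n(B)\lesssim b.$$

#### Step 4: an approximate solution for the repaired measure

Define the corrector $\chi=-TL_\nu u$ and put
$$v=\epsilon f+u+\chi,\qquad X_z=\max_{1\le j\le d}\ell^{j-1}\sup_{U_z}|\nabla^j\chi|,\qquad Y_z=\sup_{U_z}|\chi|.$$
Since $T$ commutes with $A$, Lemma 1 gives
$$\|\chi\|_{W^{j,r}}\lesssim\|L_\nu u\|_{W^{j-2,r}}+\epsilon\|L_\nu u\|_{W^{j,r}}.$$
By (11), this is $O(\ell^{1-j}\|a\|_r)$ for $j\ge1$. By (11) and (14), it is $O(\eta)$ for $j=0$, $r=2$. Sobolev embedding, on balls of radius $3\ell$ and on $\mathcal M$, now yields
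$$\|X\|_r\lesssim\|a\|_r\ \ (r=2,4,p),\qquad\|Y\|_2\lesssim\eta,\qquad\|\chi\|_\infty\lesssim\|a\|_p\lesssim1.\tag{15}$$

For a bounded test function $\varphi$, let $\varphi_z$ be its $\bar\mu$-mean on $V_z$. Set
$$D_z=\ell^{-1}\sum_{z'\sim z}\operatorname*{mean}_{V_z\times V_{z'}}|[\varphi]|,$$
with means taken under $\bar\mu\otimes\bar\mu$. Choose a smooth partition of unity $(\vartheta_z)$ subordinate to $(U_z)$, with $|\nabla^j\vartheta_z|\lesssim\ell^{-j}$. Put $\tilde\varphi=\sum_z\varphi_z\vartheta_z$ and $\Lambda_z=|\tilde\varphi|_z$. Since $W\gtrsim\ell^{-d-2}$ on neighboring cells,
$$\begin{gathered}|\tilde\varphi-\varphi_z|_z+\ell^{-d}\int_{V_z}|\varphi-\tilde\varphi|\,d\bar\mu\lesssim\ell D_z,\\ \|\Lambda\|_2\lesssim\|\varphi\|_{L^2(\bar\mu)},\qquad\|D\|_2^2+\|\tilde\varphi\|_{H^1}^2\lesssim Q_{\bar\mu}(\varphi).\end{gathered}\tag{16}$$

**Lemma 4.** *There is a sequence $F\ge0$ with $\|F\|_2\lesssim\eta$ and $F\lesssim1+K^2X$ such that, for all $\varphi$,*
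$$\Big|Q_{\bar\mu}(v,\varphi)-\int f\varphi\,d\bar\mu\Big|\le\langle F,D\rangle+C\eta\|\varphi\|_{L^2(\bar\mu)}\lesssim\eta\,Q_{\bar\mu}(\varphi)^{1/2}.\tag{17}$$

*Proof.* From $(I+L_\mu)T=I+ET$ we obtain
$$(I+L_{\bar\mu})v-f=E(\epsilon f+\chi)+Eu+\epsilon L_\nu f+L_\nu\chi.$$
The first term is $O(\epsilon+(KY)_z)$ on $V_z$, so its $L^2(\bar\mu)$ norm is $O(\eta)$. By Lemma 1 and (8)–(10), the other three terms are bounded on $V_z$ by constant multiples of
$$\ell,\qquad(Ka)_z,\qquad\ell^{-1}(Ka)_z(KX)_z.$$
When testing them, replacing $\varphi$ by $\tilde\varphi$ costs at most $C\langle\epsilon+\ell Ka+Ka\cdot KX,\,D\rangle$. It remains to integrate each against $\tilde\varphi\,d\nu$ and $\tilde\varphi\,d\mu$.

*The term $Eu$.* By (9) with $q_3$, the $\nu$-integral is $O(\ell\langle a,\Lambda\rangle)$. By symmetry, the $\mu$-integral equals
$$c_\epsilon\int u\tilde\varphi\,d\mu+\tfrac12\iint E(x,y)[u][\tilde\varphi]\,d\mu\,d\mu=O\big(\epsilon\langle1,\Lambda+D\rangle\big).$$

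*The term $\epsilon L_\nu f$.* Applying (9) in both variables, with $q_1$ and $q_2$, bounds the $\nu$-integral by $C\langle a\cdot Ka,\Lambda\rangle$. For the $\mu$-integral, let $\psi=A^{-1}(\epsilon L_\nu f)$ and $\gamma_z=\ell^{-d}\int_{V_z}(|\psi|+|\nabla\psi|)\,d\mu$. The integral equals
$$\int(\psi\tilde\varphi+\nabla\psi\cdot\nabla\tilde\varphi)\,d\mu=O(\langle\gamma,\Lambda+D\rangle).$$
Here $\|\gamma\|_2\lesssim\eta$ by (14), and $\gamma\lesssim\|\psi\|_{W^{2,p}}\lesssim1$ by (10).

*The term $L_\nu\chi$.* The sum of the two integrals is
$$\mathcal E_\nu(\chi,\tilde\varphi)+\iint W[\chi][\tilde\varphi]\,d\mu(x)\,d\nu(y)-\int\tilde\varphi L_\mu\chi\,d\nu.$$
By (8) and (9), the first two terms are $O(\langle a\cdot KX,KD\rangle)$. Since $L_\mu\chi=-L_\nu u+E\chi-\chi$, the last term, including its sign, equals
$$\mathcal E_\nu(u,\tilde\varphi)+\int\tilde\varphi(\chi-E\chi)\,d\nu=O\big(\langle a\cdot Ka,KD\rangle+\langle KY,\Lambda\rangle\big).$$

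Every coefficient of $\Lambda$ above has $\|\cdot\|_2$ norm $O(\eta)$. The coefficients of $D$ are dominated by
$$F=C\big(\epsilon+\ell Ka+\gamma+K(Ka\cdot(Ka+KX))\big).$$
Hölder's inequality and (15) give $\|F\|_2\lesssim\eta+\|a\|_4^2\lesssim\eta$. Since $a\le1$, we also have $F\lesssim1+K^2X$. ∎

#### Step 5: holes

Write $Q_{\mu_n}=Q_G+Q_B$, where $Q_G=Q_{\mu_n|_G}$. The nonnegative form $Q_B$ consists of the mass term on $B$ and the edges with an endpoint in $B$.

**Lemma 5.** *If $\xi$ is a function on the sample with $|\xi|\lesssim1$, then*
$$\Big|Q_G(v,\xi)-\int_Gf\xi\,d\mu_n\Big|\lesssim\eta\,Q_G(\xi)^{1/2}+\eta^2.$$

*Proof.* We may assume that a good cell exists. Let $z^\circ$ be a good center nearest to $z$, and set
$$\ell_*=\tfrac14\ell\sqrt{\log(1/\ell)},\qquad\beta_z=(1-\rho(z,z^\circ)/\ell_*)_+.$$
Define $\varphi=\xi$ on $G$. On a bad cell $V_z$, let $\varphi$ be $\beta_z$ times the mean of $\xi$ on $V_{z^\circ}$. Then $|\varphi|\lesssim1$ and $\|\varphi\|_{L^2(\bar\mu)}^2\lesssim Q_G(\xi)+b$.

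By (8), the terms on the left of (17) that involve a point of $B$ total at most $Cb+C\langle1_B(1+KX),KD\rangle$. It therefore suffices to bound $\langle F_1,D\rangle$, where
$$F_1=F+CK\big(1_B(1+KX)\big).$$
We still have $F_1\lesssim1+K^2X$. Since $\|X\|_p^p+\mu(B)\lesssim b$, we also have $\|F_1\|_2\lesssim\eta$. If $Z'$ is the set of centers with a bad neighbor, the same bound gives
$$\|1_{Z'}F_1\|_1+\|1_{Z'}F_1\|_2^2\lesssim\|1_{Z'}\|_1+\|K^2X\|_p^p\lesssim b.$$
The centers outside $Z'$ contribute $O(\eta Q_G(\xi)^{1/2})$ to $\langle F_1,D\rangle$.

Let $z\sim z'$. The mean of $|[\varphi]|$ on $V_z\times V_{z'}$ is zero if $\beta_z=\beta_{z'}=0$. Otherwise, by Jensen's inequality, it is at most $C\ell/\ell_*$ plus the mean of $|[\xi]|$ on $V_{z^\circ}\times V_{z'^\circ}$. Points of these two good cells are within distance $2\ell_*+12\ell$, so $W\gtrsim\ell^{-d-2}\ell^{1/8}$ between them. Each pair of good cells arises in this way $O((1+\ell_*/\ell)^d)$ times. Hence
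$$D\le C/\ell_*+D',\qquad\|D'\|_2^2\lesssim\ell^{-1/2}Q_G(\xi).$$
The centers in $Z'$ thus contribute at most $Cb/\ell_*+C(b\ell^{-1/2}Q_G(\xi))^{1/2}$. Now apply (5). ∎

#### Step 6: dense clusters

**Lemma 6.** *There is a function $\hat v$ with $|\hat v|\lesssim1$ and $Q_G(\hat v-v)+Q_B(\hat v)\lesssim\eta^2$.*

*Proof.* We first make the corrector Lipschitz. Let $X_z^*$ be the supremum on $V_z$ of the Hardy–Littlewood maximal function of $|\nabla\chi|$. It is dominated by a constant times the discrete maximal function of $X$, so $\|X^*\|_p^p\lesssim b$. The pointwise Poincaré inequality [21] states that
$$|[\chi]|\lesssim\rho(x,y)(X_z^*+X_{z'}^*)\qquad\text{on }V_z\times V_{z'}.$$
Thus $\chi$ is $C$-Lipschitz on the union of the cells with $X_z^*\le1$. Extend this restriction to a $C$-Lipschitz function $\chi'$ bounded by $\|\chi\|_\infty$, taking $\chi'=0$ if the union is empty. The difference $\zeta=\chi-\chi'$ vanishes on that union and satisfies
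$$|[\zeta]|\lesssim\rho(x,y)\big(X_z^*1_{X_z^*>1}+X_{z'}^*1_{X_{z'}^*>1}\big).$$
Hence $Q_{\bar\mu}(\zeta)\lesssim\|X^*\|_p^p\lesssim b$.

We now have $v=\epsilon f+g+\zeta$, where $g=u+\chi'$ is bounded and $C$-Lipschitz. Also $Q_B(\epsilon f1_G)\lesssim\epsilon b$. We can therefore take $\hat v=\hat g+\epsilon f1_G$, once we find a uniformly bounded $\hat g$ with
$$Q_G(\hat g-g)+Q_B(\hat g)\lesssim\eta^2.\tag{18}$$

**Dimensions $d\le4$.** Call $z$ *heavy* if $m_z>\ell^{-1/2}$. Heavy cells are bad, and (13) gives $\ell^d\sum_{\rm heavy}m_z\lesssim b/\log(1/\ell)$. Set
$$M_*=\ell^{-(d-1)/2},\qquad r_z=\ell m_z/M_*.$$
Let $\Sigma\subset\mathbb R$ be the union, over heavy $z$, of the images under $g$ of the balls of radius $r_z$ about $z$. Its Lebesgue measure satisfies
$$|\Sigma|\lesssim\sum_{\rm heavy}r_z\lesssim\frac{bM_*}{\log(1/\ell)}\lesssim\frac bs.$$
Put $\varphi(x)=\int_0^{g(x)}1_\Sigma$ and $\hat g=g-\varphi$. Then $\hat g$ is bounded, $C$-Lipschitz, and constant on each of these balls.

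We have $[\varphi]^2\le[g][\varphi]$ and $\varphi^2\le g\varphi$. Moreover, $|\varphi|\le|\Sigma|$ and $\|(I+L_{\bar\mu})\epsilon f\|_\infty\lesssim1$. By (17),
$$Q_{\bar\mu}(\varphi)\le Q_{\bar\mu}(v-\zeta-\epsilon f,\varphi)\lesssim|\Sigma|+\eta\,Q_{\bar\mu}(\varphi)^{1/2}.$$
Hence $Q_G(\hat g-g)\le Q_{\bar\mu}(\varphi)\lesssim\eta^2$.

The mass term in $Q_B(\hat g)$ is $O(b)$. Edges between $V_z$ and $V_{z'}$ contribute at most $C\ell^dm_zm_{z'}e^{-c\rho(z,z')^2/\epsilon}$. Pairs with a bad cell and no heavy cell therefore contribute $O(b\ell^{-1/2})$ in total.

In each remaining pair, we may suppose that $z$ is heavy and $m_z\ge m_{z'}$. The contribution vanishes unless $\rho(z,z')+\ell\ge r_z$. Summing over $z'$ gives at most
$$C\ell^dm_z^2e^{-r_z/\ell}\lesssim\ell^dm_zM_*.$$
The sum over heavy $z$ is $O(bM_*/\log(1/\ell))$. This proves (18).

**Dimensions $d\ge5$: reduction to a capacity bound.** Set $\bar m=K(m1_B)$. Then
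$$m_z\lesssim1+\bar m_z,\qquad\bar m_z\le e^{\rho(z,z')/\ell}\bar m_{z'},\qquad\|\bar m\log(e+\bar m)\|_1\lesssim b,\tag{19}$$
where the last bound follows from Jensen's inequality and (13). Let $Z_*=\{z:\bar m_z>1/\ell\}$. For $\theta:Z\to[0,1]$ equal to one on $Z_*$, define
$$\mathcal C(\theta)=\|\theta\|_2^2+\ell^{d-2}\sum_{z\sim z'}(1+\bar m_z)^2(\theta_z-\theta_{z'})^2.$$
Regard $\theta$ as a function constant on cells, and take $\hat g=(1-\theta)g$.

For $z''$ in the chain from $z$ to $z'$, (19) gives $m_zm_{z'}\lesssim e^{2\rho(z,z')/\ell}(1+\bar m_{z''})^2$. Cauchy–Schwarz along chains then shows $\mathcal E_{\mu_n}(\theta)\lesssim\mathcal C(\theta)$. Next,
$$|[\theta g]|\lesssim|[\theta]|+\theta(x)\rho(x,y),\qquad|[\hat g]|\lesssim|[\theta]|+(1-\theta(x))\rho(x,y).$$
The first inequality gives $Q_G(\hat g-g)\lesssim\mathcal C(\theta)$.

In the second, take $x$ to be an endpoint in $B$. For $x\in V_z$ we have $\int W\rho^2\,d\mu_n(y)\lesssim1+\bar m_z$, which is $O(1/\ell)$ wherever $\theta_z<1$. Hence $Q_B(\hat g)\lesssim\mathcal C(\theta)+b/\ell$. Since $s\lesssim\ell$ in these dimensions, it remains to find $\theta$ with $\mathcal C(\theta)\lesssim b/s$.

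**Dimensions $d\ge6$.** Take $\theta=1_{\bar m>1}$. Its support has $O(b\ell^{-d})$ elements. On an edge where $\theta$ changes, (19) gives $\bar m\lesssim1$ at both ends. Thus $\mathcal C(\theta)\lesssim b/\ell^2$.

**Dimension $d=5$.** Here we average cutoffs over many scales. If $Z_*$ is empty, take $\theta=0$. Otherwise let $i_0=\lfloor\frac1{12}\log_2(1/\ell)\rfloor$. For $i_0<i\le2i_0$, set $\Gamma_i=\{z:\bar m_z\ge4^i\}$. Give an edge $z\sim z'$ length zero if both ends lie in $\Gamma_i$, and length one otherwise. Let $\operatorname{dist}_i$ be the resulting path distance. Define
$$\psi_i(z)=\big(1-2^{-i}\operatorname{dist}_i(z,Z_*)\big)_+,\qquad\Psi=\sum_i\psi_i,\qquad\theta=\Psi/i_0.$$

Suppose $\psi_i(z)>0$, and take a simple minimizing path from $z$ to $Z_*$. If it has fewer than $2^{i+1}$ edges, then $z$ is within $C2^i\ell$ of $Z_*$. Otherwise, at least $2^i$ of its first $2^{i+1}$ edges have length zero. In that case at least $2^i$ elements of $\Gamma_i$ lie within $C2^i\ell$ of $z$. Double counting gives
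$$|\operatorname{supp}\psi_i|\lesssim2^{5i}|Z_*|+2^{4i}|\Gamma_i|.$$
By (19), $|Z_*|\lesssim b\ell^{-4}$. Since $64^{i_0}\le\ell^{-1/2}$, another use of (19) yields
$$\sum_i4^{-i}|\operatorname{supp}\psi_i|\lesssim64^{i_0}|Z_*|+\sum_z\bar m_z1_{\bar m_z\ge4^{i_0}}\lesssim\frac b{\ell^5i_0}.\tag{20}$$
In particular, $\|\theta\|_2^2\lesssim16^{i_0}b\le b/\ell$.

Consider an edge on which $\Psi$ changes, and let $i$ be the least index for which $\psi_i$ changes on it. Then $|\Psi_z-\Psi_{z'}|\le2^{1-i}$, and one end lies in $\operatorname{supp}\psi_i$. Therefore (20) bounds $\sum_{z\sim z'}(\Psi_z-\Psi_{z'})^2$. Also, one end lies outside $\Gamma_i$, so $\bar m_z\lesssim4^i$ and
$$\bar m_z^2(\Psi_z-\Psi_{z'})^2\lesssim\bar m_z\min\{1,4^{-i_0}\bar m_z\}\lesssim\frac{\bar m_z\log(e+\bar m_z)}{i_0}.$$
Summing and using (19), we obtain
$$\mathcal C(\theta)\lesssim\frac b\ell+\frac{\ell^3}{i_0^2}\cdot\frac b{\ell^5i_0}\lesssim\frac b{\ell^2\log^3(1/\ell)}.\qquad∎$$

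#### Step 7: conclusion

Let $w=(I+\mathbf L_n^\epsilon)^{-1}\mathbf P_nf$ and $\xi=w-\hat v$. The maximum principle gives $|\xi|\lesssim1$. Testing the equation for $w$ with $\xi$ gives
$$Q_{\mu_n}(\xi)=\int_Bf\xi\,d\mu_n+\Big(\int_Gf\xi\,d\mu_n-Q_G(v,\xi)\Big)+Q_G(v-\hat v,\xi)-Q_B(\hat v,\xi).$$
By Lemmas 5 and 6, the right side is at most $C\eta^2+C\eta Q_{\mu_n}(\xi)^{1/2}$. Hence $\|\xi\|_{\mathbf G_n}\lesssim\eta$. Finally, Lemma 1 and (15) give
$$\|\hat v-A^{-1}f\|_{L^2(\mu_n)}^2\lesssim\mu_n(B)+Q_G(\hat v-v)+\epsilon^2+\|Y\|_2^2\lesssim\eta^2.$$
This proves Theorem 1. ∎

### A.2 Proof of Theorem 2

A constant response has zero error. We may thus assume $h_\infty=0$, $\|f_0\|_\infty\le1$ and $\|\hat h\|_{(k-j)}\le1$. Write $\mathbf R=(I+\mathbf L_n^\epsilon)^{-1}$ and $\hat g(\lambda)=(1+\lambda)^{k-j}\hat h(\lambda)$.

Apply Theorem 1 at level $t+C$ to the signals $A^{-i}f_0$ with $j\le i<k$. Apply it also to each $\phi_i$, at level $t+C+2\log i$. For large $C$, all these estimates hold together with probability at least $1-e^{-t}$. This event does not depend on $\hat h$.

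Since $\mathbf R$ is a contraction, telescoping gives $\|\mathbf R^{k-j}\mathbf P_nf-\mathbf P_nA^{-k}f_0\|_{\mathbf G_n}\lesssim\eta$. Hence
$$\operatorname{err}(\mathbf h,f)\le C\eta+\operatorname{err}(\mathbf g,A^{-k}f_0).$$
For $\lambda,\lambda'\ge0$,
$$|\hat g(\lambda')-\hat g(\lambda)|\le2\min\{1,|\lambda'-\lambda|\}\le4(1+\lambda)^2\Big|\frac1{1+\lambda'}-\frac1{1+\lambda}\Big|.$$
The heat kernel bound gives $\|\phi_i\|_\infty\lesssim(1+\lambda_i)^{d/4}$. The spectral theorem for $\mathbf L_n^\epsilon$ therefore yields
$$\operatorname{err}(\mathbf g,\phi_i)\lesssim(1+\lambda_i)^{2+d/4}\sqrt{\log(e i)}\;\eta.$$
Expand $A^{-k}f_0$ in eigenfunctions. By Cauchy–Schwarz,
$$\operatorname{err}(\mathbf g,A^{-k}f_0)\lesssim\eta\,\|f_0\|_{L^2}\Big(\sum_i(1+\lambda_i)^{4+d/2-2k}\log(e i)\Big)^{1/2}.$$
The sum converges by Weyl's law, since $k>2+d/2$. The same estimate shows that the expansions converge uniformly, which justifies sampling them term by term. ∎

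### A.3 Proof of Theorem 3

Let $f=(1+\lambda)\phi$ and $w=(I+\mathbf L_n^\epsilon)^{-1}\mathbf P_nf$. For every $\delta>0$, separation provides $C_\delta$ such that
$$\Big|\frac{1+\lambda}{1+\lambda'}-1\Big|\le\delta+C_\delta|\hat h(\lambda')-\hat h(\lambda)|\qquad(\lambda'\ge0).$$
Consequently, $\|w-\mathbf P_n\phi\|_{\mathbf G_n}\le\delta\|\phi\|_\infty+C_\delta\operatorname{err}(\mathbf h,\phi)$. It suffices to prove
$$\mathbb P\big(\|w-\mathbf P_n\phi\|_{\mathbf G_n}\ge c\big)\ge e^{-Cns}.\tag{21}$$
Below, $o(1)$ refers to $\epsilon\to0$, uniformly under (2).

#### Dimensions $d\le3$: an empty shell

Fix a small closed geodesic ball $U$ on which $\phi\ge c$. Surround it by a shell of width $C_1\sqrt{\epsilon\log(1/\epsilon)}$, with $C_1$ so large that $W\le\epsilon$ across the shell. The shell has volume $O(s)$, so it is empty with probability at least $e^{-Cns}$. Conditionally on this, $\mu_n(U)\ge\mu(U)/2$ with probability at least $1/2$.

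Since $w$ is bounded, $\int_U(w-f)\,d\mu_n=-\mathcal E_{\mu_n}(w,1_U)=O(\epsilon)$. Thus
$$\int_U(w-\phi)\,d\mu_n=\lambda\int_U\phi\,d\mu_n+O(\epsilon)\ge c,$$
which proves (21).

#### Dimensions $d\ge4$: a branching tree

**Construction.** Fix two coordinate cubes $\Omega_\pm$ on which $\pm\phi\ge c$. Choose $J$ with $2^{-J}\le\ell<2^{1-J}$. For $0\le j\le J$, set
$$\varsigma_j=\min\{2^{j/4},\,2^{(J-j)/4},\,J\},\qquad M_j=2^{(J-j)(d-1)/2}.$$
Then $\sum_j1/\varsigma_j\lesssim1$. Let $N_j$ be the largest power of two not exceeding $2^{j(d-2)}\varsigma_j$. We have $N_0=1$, and $N_{j+1}/N_j$ is an integer between $1$ and $2^d$.

In each of $\Omega_\pm$, keep $N_j$ dyadic cubes of level $j$, so that each kept cube has $N_{j+1}/N_j$ kept children. For every kept cube of level $j$, take a chain of $O(2^{J-j})$ cells from the center of its parent to its own center. The two chains of level zero start from a common root cell.

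Call each position in each chain a *site*, and give it intensity $M_j$. The root is one more site, of intensity $M_0$. The sites form a tree, in which each chain is attached to the last site of its parent's chain, or to the root. Distinct sites may occupy the same cell, but a cell carries only $O(1)$ sites of each level.

Let $M(x)$ be the total intensity of the sites whose cell contains $x$. Let $\mu'$ be the probability measure proportional to $(1+M)\mu$. Since the $M_j$ decrease geometrically, $M(x)$ is comparable to the largest intensity at $x$. Hence the relative entropy of $\mu'$ with respect to $\mu$ is at most
$$\begin{aligned}\int(1+M)\log(1+M)\,d\mu&\lesssim\sum_jN_j2^{J-j}\ell^dM_j\log(2M_j)\\&\lesssim\ell^2\sum_j\varsigma_j(1+J-j)2^{(J-j)(5-d)/2}\lesssim s.\end{aligned}\tag{22}$$
In the last step, use $\varsigma_j\le2^{j/4}$ for $d=4$, $\varsigma_j\le J$ for $d=5$, and $\varsigma_j\le2^{(J-j)/4}$ for $d\ge6$. The same computation gives $\int M\,d\mu\lesssim s$.

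**A typical sample from $\mu'$.** Draw $n$ independent points from $\mu'$, viewed as a mixture. Label each point by its component, which is either the *base* $\mu$ or a site. Given the labels, the base points are independent and uniform. Let $\mu_0$ be their empirical probability measure. With probability at least $1/2$, the following all hold.

- There are $O(ns)=o(n)$ points outside the base, by Markov's inequality.
- Each site of intensity $M_j$ receives at least $c\kappa M_j$ points, by Chernoff's bound and (2).
- The base sample satisfies Lemma 3 for the signal $f$, with $t=3$ and with $\sigma/2$ in place of $\sigma$.

Since $\kappa\to\infty$, (13) shows that the base sample has no bad cells. Lemma 4 and (15) thus provide $v$ with $\|v-\phi\|_\infty=o(1)$ and
$$\Big|Q_{\mu_0}(v,\varphi)-\int f\varphi\,d\mu_0\Big|\le o(1)\,Q_{\mu_0}(\varphi)^{1/2}\quad\text{for all }\varphi.$$
In particular, $Q_{\mu_0}(v)\lesssim1$.

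Let $\mathcal E_1$ be the energy of $w$ on the edges with an endpoint outside the base. From $Q_{\mu_n}(w)=\int fw\,d\mu_n\lesssim1$ we get
$$Q_{\mu_0}(w)+\mathcal E_1\le\int fw\,d\mu_0+o(1).$$
Using $Q_{\mu_0}(w-v)=Q_{\mu_0}(w)-Q_{\mu_0}(v,2w-v)$, we conclude that
$$Q_{\mu_0}(w-v)+\mathcal E_1\le\int f(v-w)\,d\mu_0+o(1)\lesssim\|w-\mathbf P_n\phi\|_{\mathbf G_n}+o(1).\tag{23}$$

Call the kept cubes of level $J$ *leaves*. For a function $\varphi$, take its base mean in the cell containing the center of a leaf. Let $\pi_\pm(\varphi)$ be the average of these means over the leaves in $\Omega_\pm$. Then $\pi_+(v)-\pi_-(v)\ge c$.

**The tree has bounded resistance.** Consider the means of $w$ over the points of each site. At the end of each leaf chain, append one link to the base points of the same cell. Different links use disjoint sets of graph edges.

By Jensen's inequality, a link of level $j$ has energy at least $c\ell^{d-2}M_j^2$ times the squared difference of its two means. Let $\Delta_q$ be the total increment along the chain of a level-$j$ cube $q$, and let $\mathcal E_q$ be the energy of its links. Then
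$$\Delta_q^2\lesssim2^{J-j}\ell^{2-d}M_j^{-2}\,\mathcal E_q\lesssim2^{j(d-2)}\mathcal E_q.$$
A fraction $1/N_j$ of the leaves on its side descends from $q$. Telescoping from the common root and using Cauchy–Schwarz gives
$$|\pi_+(w)-\pi_-(w)|\le\sum_j\frac1{N_j}\sum_{q\text{ of level }j}|\Delta_q|\lesssim\Big(\sum_j\frac1{\varsigma_j}\Big)^{1/2}\mathcal E_1^{1/2}\lesssim\mathcal E_1^{1/2}.\tag{24}$$

**The leaves have positive capacity.** Let $\varpi_\pm$ be the average of the normalized volume measures on the leaf cells of $\Omega_\pm$. It gives mass $O(1/N_j)$ to each ball of radius $2^{-j}$, and its density is $O(\ell^{-2})$. The kernel of $A^{-1}$ is $O(\rho^{2-d})$. Summing over dyadic annuli gives
$$\|\varpi_\pm\|_{H^{-1}}^2\lesssim1+\sum_j2^{j(d-2)}/N_j\lesssim1.$$
Apply (16) with $\bar\mu=\mu_0$. Since $\varpi_\pm(V_z)\lesssim\ell^{d-2}$,
$$|\pi_\pm(\varphi)|\le\Big|\int\tilde\varphi\,d\varpi_\pm\Big|+C\Big(\sum_z\varpi_\pm(V_z)\,\ell^2D_z^2\Big)^{1/2}\lesssim Q_{\mu_0}(\varphi)^{1/2}.\tag{25}$$

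**Conclusion.** Combining (24), (25) with $\varphi=w-v$, and (23) gives
$$c\le\pi_+(v)-\pi_-(v)\lesssim\big(\|w-\mathbf P_n\phi\|_{\mathbf G_n}+o(1)\big)^{1/2}.$$
Thus the event $\mathcal F$ in (21), with a suitable constant, has probability at least $1/2$ under $\mathbb Q=(\mu')^{\otimes n}$. By (22), the relative entropy of $\mathbb Q$ with respect to $\mu^{\otimes n}$ is at most $Cns$. The entropy inequality
$$\mathbb Q(\mathcal F)\log\frac1{\mathbb P(\mathcal F)}\le Cns+\log2$$
now proves (21). ∎
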